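# Material-Independent Energy Bounds in the Optimal Control of Multiphase Stefan-type Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular parabolic equation $\partial_t\beta(v)-\mathcal Lv\ni f$ with zero Dirichlet data is controlled by a source with $|f|\le R$. We ask how much Dirichlet energy such a source can produce when the material, that is, the maximal monotone graph $\beta$ on $\mathbb R$, and the duration are arbitrary. For a symmetric time-independent $\mathcal L$ with nonnegative absorption, the energy exceeds its initial value by at most $R^2$ times the torsional rigidity of the domain. This holds at almost every time, and at every time if $\beta$ is strictly increasing. The constant is optimal. For operators with drift and nonnegative absorption, under regularity assumptions on the time-dependent coefficients, we construct a solution whose energy is bounded independently of $\beta$. For the Laplacian in dimension $d\ge2$, no such bound holds in $W_p^1$ with $p>2$. In the symmetric case, existence of optimal controls and convergence of finite differences follow for all strictly increasing $\beta$. The proofs rest on a maximum principle over subsets of the grid.

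**Key words:** optimal control, multiphase Stefan problem, reachable set, energy estimate, torsional rigidity, finite differences.

**AMS subject classifications:** 35R35, 35K65, 35B45, 49J20, 65M06, 93B03

## 1 Introduction

### 1.1 Optimal Control Problem

Fix a bounded Lipschitz domain $\Omega\subset\mathbb R^d$ and $T>0$, and put $D=\Omega\times(0,T]$. The temperature $v$ solves
$$\frac{\partial\beta(v)}{\partial t}-\mathcal Lv\ni f\ \text{ in }D,\qquad v(\cdot,0)=\Phi,\qquad v|_{\partial\Omega\times(0,T]}=0,\tag{1.1}$$
where
$$\mathcal Lv=\sum_{i=1}^d(a_i(x,t)v_{x_i})_{x_i}-\sum_{i=1}^dc_i(x,t)v_{x_i}-r(x,t)v.\tag{1.2}$$
The operator in [1] also contains a term $\sum(b_iv)_{x_i}$ with $b_i\in W^{1,0}_\infty(D)$. It takes the form (1.2) when $c_i$ is replaced by $c_i-b_i$ and $r$ by $r-\sum(b_i)_{x_i}$.

The material is described by a maximal monotone graph $\beta$ with domain $\mathbb R$. We call $\beta$ *strictly increasing* if $\beta^{-1}$ is single-valued. We call it a *Stefan graph* if it consists of finitely many jumps joined by Lipschitz branches of slope at least $\bar b>0$. The jumps occur at the phase transition temperatures, and their heights are the latent heats.

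Given $R>0$ and $\Gamma\in L_2(\Omega)$, *Problem $\mathcal I$* is to minimize
$$\mathscr J(f)=\|v(\cdot,T;f)-\Gamma\|_{L_2(\Omega)}^2\quad\text{over}\quad\mathscr F^R=\{f:\|f\|_{L_\infty(D)}\le R\}.$$
Its infimum is denoted by $\mathscr J_*$. For Stefan graphs, existence of an optimal control and convergence of finite differences were proved by Abdulla and Poggi [2] for the Laplacian, and by Abdulla and Cosgrove [1] for general $\mathcal L$.

As stressed in [1], the transition temperatures are often unknown in applications. This suggests a question: *how steep a final temperature can a source in $\mathscr F^R$ produce, if nothing is known about the material or the duration?* A partly melted region stays at the transition temperature, so it acts as an interior boundary whose shape the controller can choose. One might expect that repeated melting and freezing can build up arbitrarily large energy. We show that, for a symmetric operator and zero initial temperature, no strategy in any material exceeds the energy of the steady state of the constant source $R$.

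The classical estimates for the enthalpy formulation [10, 3] do not answer the question.

- Testing with $v_t$, as in [1, Theorem 13], gives for the Laplacian $\|\nabla v(T)\|_{L_2}^2\le\|\nabla\Phi\|_{L_2}^2+R^2|\Omega|T/(2\bar b)$. This is lost as $T\to\infty$ or $\bar b\to0$. Integrating the term $fv_t$ by parts requires time regularity that a control does not have.
- Testing with $v$ bounds only time averages of the energy, whereas $\mathscr J$ depends on a single instant.

Droniou, Eymard and Talbot [5, 6] obtain convergence in $L_2(\Omega)$, uniformly in time, for discretizations and perturbations of degenerate equations of this kind. Their results are close to the convergence of terminal states used below, but give no gradient bound at a given time. Symmetrization [7] yields sharp bounds for rearrangements of the solution. Paiano and Velichkov [11] recently proved monotonicity of an $L_1$-type total enthalpy in the absence of sources. To our knowledge, inequalities (1.8)–(1.10) below are new even for the linear heat equation.

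### 1.2 Weak Solution of the Singular PDE

Function spaces are denoted as in [10]. As in [1], we assume that $\beta(\Phi(x))$ is a single point for a.e. $x$.

**Definition 1.** A *weak solution* of (1.1) is a pair $u,v\in L_\infty(D)$, with $v\in L_2(0,T;\mathring W_2^1(\Omega))$ and $u\in\beta(v)$ a.e., such that
$$\int_\Omega\big(u(t)-\beta(\Phi)\big)\eta\,dx=\int_0^t\!\!\int_\Omega\Big[\Big(f-\sum_ic_iv_{x_i}-rv\Big)\eta-\sum_ia_iv_{x_i}\eta_{x_i}\Big]dx\,ds\tag{1.3}$$
for all $t\in[0,T]$ and $\eta\in\mathring W_2^1(\Omega)$.

The enthalpy $u$ is taken weakly continuous in $L_2(\Omega)$. For strictly increasing $\beta$ we set $v(t)=\beta^{-1}(u(t))$ for every $t$. For a Stefan graph, the $W_2^{1,1}$ solution of [1] is a weak solution in this sense. Its time traces agree with $\beta^{-1}(u(t))$, because $\beta$ is closed under strong convergence of $v$ and weak convergence of $u$.

### 1.3 Discrete Optimal Control Problem

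We use the scheme of [1, 2] for the operator (1.2). Let $\tau=T/n$, $t_k=k\tau$, $h>0$ and $\Delta=(\tau,h)$. The notation $\Delta\to0$ imposes no relation between $\tau$ and $h$.

For $\gamma\in\mathbb Z^d$ put $B_\gamma=h\gamma+[0,h]^d$, and let $\mathscr A=\{\gamma:B_\gamma\subset\overline\Omega\}$. Let $\mathcal N$ be the set of $\gamma$ such that all $2^d$ cubes with vertex $h\gamma$ lie in $\overline\Omega$. A *grid function* is a vector $y\in\mathbb R^{\mathcal N}$, extended by zero to $\mathbb Z^d$. Write
$$y_{\gamma x_i}=\frac{y_{\gamma+e_i}-y_\gamma}h,\qquad y_{\gamma\bar x_i}=\frac{y_\gamma-y_{\gamma-e_i}}h,\qquad\|y\|^2=h^d\sum_{\gamma,i}y_{\gamma x_i}^2 .$$
The step functions equal to $y_\gamma$ and $y_{\gamma x_i}$ on $B_\gamma$ are denoted by $\tilde y$ and $\tilde y^i$. They vanish a.e. outside $\Omega$.

For $\gamma\in\mathscr A$, let $\Phi_\gamma,\Gamma_\gamma$ be the means over $B_\gamma$. For $\alpha=(\gamma,k)$, a subscript $\alpha$ on a coefficient denotes its mean over $B_\gamma\times(t_{k-1},t_k)$. For $\gamma\in\mathcal N$ define
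$$(A^ky)_\gamma=-\sum_i\big((a_i)_\alpha y_{\gamma x_i}\big)_{\bar x_i},\qquad(\Lambda^ky)_\gamma=(A^ky)_\gamma+\sum_i(c_i)_\alpha y_{\gamma x_i}+r_\alpha y_\gamma .$$
Let $b_n$ be the mollification of $\beta$ by a nonnegative kernel supported in $[-1/n,1/n]$. The set $\mathscr F_\Delta^R$ consists of the vectors $[f]_\Delta=(f_\alpha)$ with $|f_\alpha|\le R$. The associated step function, extended by zero to $D$, is $f^\Delta$.

**Definition 2.** The *discrete state* of $[f]_\Delta$ is a sequence of grid functions $v(0),\dots,v(n)$ such that, for $\gamma\in\mathcal N$ and $1\le k\le n$,
$$v_\gamma(0)=\Phi_\gamma,\qquad\frac{b_n(v_\gamma(k))-b_n(v_\gamma(k-1))}\tau+(\Lambda^kv(k))_\gamma=f_\alpha.\tag{1.4}$$

*Problem $\mathcal I_\Delta$* is to minimize $\mathscr I_\Delta([f]_\Delta)=h^d\sum_{\mathscr A}|v_\gamma(n)-\Gamma_\gamma|^2$ over $\mathscr F^R_\Delta$. Its infimum is $\mathscr I_{\Delta*}$. For $t\in(t_{k-1},t_k]$ we set $V_\Delta(t)=\tilde v(k)$, $V^i_\Delta(t)=\tilde v^i(k)$ and $U_\Delta=b_n(V_\Delta)$.

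### 1.4 Main Results

The standing assumptions are $\Phi\in\mathring W_2^1(\Omega)\cap L_\infty(\Omega)$ and
$$\begin{gathered}a_i\ge a_0>0,\qquad\|a_i\|_{W_\infty^{1,0}(D)},\ \|c_i\|_{W^{1,0}_\infty(D)},\ \|r\|_{L_\infty(D)}\le K,\\ \kappa:=\int_0^T\max_i\|\partial_ta_i(t)\|_{L_\infty(\Omega)}\,dt<\infty.\end{gathered}\tag{1.5}$$
The *symmetric case* is the one in which
$$c_i=0,\qquad a_i=a_i(x),\qquad r=r(x)\ge0.\tag{1.6}$$
In that case put
$$\mathcal E(y;F)=\int_F\Big(\sum_ia_iy_{x_i}^2+ry^2\Big)dx,\qquad\mathcal E(y)=\mathcal E(y;\Omega).$$
For open $G\subset\Omega$, the *torsion function* $w_G\in\mathring W_2^1(G)$ solves $-\mathcal Lw_G=1$ in $G$ and is extended by zero. The *torsional rigidity* is
$$\mathcal T(G)=\mathcal E(w_G)=\int_Gw_G\,dx=\sup_{\eta\in C_c^\infty(G)}\Big(2\int_G\eta\,dx-\mathcal E(\eta)\Big).\tag{1.7}$$

**Theorem 3.** *Assume (1.6), and let $f\in\mathscr F^R$. Then (1.1) has a unique weak solution. The following inequalities hold for a.e. $t$, and for every $t$ if $\beta$ is strictly increasing. First,*
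$$\mathcal E(v(t))\le\mathcal E(\Phi)+R^2\,\mathcal T(\Omega).\tag{1.8}$$
*More generally, for each fixed open $G\subset\Omega$,*
$$\mathcal E(v(t);\Omega\setminus G)\le\mathcal E(\Phi)+R^2\big(\mathcal T(\Omega)-\mathcal T(G)\big).\tag{1.9}$$
*If $f\ge0$ and $\Phi\ge0$, then also*
$$\mathcal E(v(t))\le\mathcal E(\Phi)+R\int_\Omega v(t)\,dx.\tag{1.10}$$
*The constant in (1.8) is optimal for each $\beta$ that is single-valued at $0$: if $\Phi=0$ and $f\equiv R$ for all $t>0$, then $\operatorname{ess\,sup}_{t>0}\mathcal E(v(t))=R^2\mathcal T(\Omega)$.*

The theorem gives a limit of resolution for Problem $\mathcal I$. Let $\Pi_\lambda$ be the spectral projection of $-\mathcal L$ onto $[\lambda,\infty)$, with $\lambda>0$. Under (1.6), for every strictly increasing $\beta$ and every $T$,
$$\mathscr J_*^{1/2}\ge\|\Pi_\lambda\Gamma\|_{L_2(\Omega)}-\lambda^{-1/2}\big(\mathcal E(\Phi)+R^2\mathcal T(\Omega)\big)^{1/2}.$$

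The constant source need not maximize the energy at a fixed time. For the heat equation on $(0,\pi)$ with $\Phi=0$ and $T=j^{-2}$, $j\in\mathbb N$, the source $R\sin jx$ produces energy of order $T$, whereas $f\equiv R$ produces $O(T^{3/2})$.

**Theorem 4.** *Let $r\ge0$ and $f\in\mathscr F^R$. Then (1.1) has a weak solution such that $\|v\|_{L_\infty(D)}\le C(\|\Phi\|_{L_\infty(\Omega)}+R)$ and*
$$\|\nabla v(t)\|^2_{L_2(\Omega)}\le Ce^{C\kappa}\big(\|\nabla\Phi\|_{L_2(\Omega)}^2+\|\Phi\|_{L_\infty(\Omega)}^2+R^2\big)\tag{1.11}$$
*for a.e. $t$, and for every $t$ if $\beta$ is strictly increasing. Here $C$ depends only on $d,a_0,K$ and $\operatorname{diam}\Omega$.*

*If $\beta$ is a Stefan graph and $r$ has any sign, there is at most one weak solution, and it satisfies (1.11) with $\|v\|_{L_\infty(D)}$ in place of $\|\Phi\|_{L_\infty(\Omega)}$.*

Some condition on $r$ is needed in the first part. If a time-independent $\mathcal L$ has an eigenvalue $\lambda>0$ and $\beta(y)=\varepsilon y$, there are solutions growing like $e^{\lambda t/\varepsilon}$. We do not claim uniqueness when both $\beta$ and $\mathcal L$ are general.

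The next theorem shows that phase change approaches equality in (1.10) at infinitely many profiles, and that the exponent $2$ cannot be raised. Let $\Theta$ be the Heaviside graph.

**Theorem 5.** *Let $\mathcal L$ be the Laplacian, let $\Phi=0$, and fix $T$. Let $\mathscr R$ be the set of all $v(\cdot,T;f)$ obtained with $0\le f\le R$ and $\beta(y)=\lambda y+\nu\Theta(y-\theta)$, where $\lambda,\nu,\theta>0$. Then the closure of $\mathscr R$ in $W_2^1(\Omega)$ contains $Rw_G$ for every open $G\subset\Omega$. If $d\ge2$, then $\mathscr R$ is not a bounded subset of $W_p^1(\Omega)$ for any $p>2$.*

Finally, in the symmetric case the existence and convergence results of [1] for the functional and the control need no lower bound on $\beta'$, no restriction on the number of phases, and no mesh condition.

**Theorem 6.** *Assume (1.6), and let $\beta$ be strictly increasing. Then Problem $\mathcal I$ has an optimal control, and $\mathscr I_{\Delta*}\to\mathscr J_*$ as $\Delta\to0$. If $[f]_\Delta\in\mathscr F_\Delta^R$ and $\mathscr I_\Delta([f]_\Delta)-\mathscr I_{\Delta*}\to0$, then $\mathscr J(f^\Delta)\to\mathscr J_*$, and every weak limit point of $f^\Delta$ in $L_2(D)$ is optimal.*

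The main step is Theorem 11, which constructs a Lyapunov function by maximizing over all subsets of the grid. Two of its ingredients are classical: traces of Dirichlet forms on subsets of a finite set [8, Ch. 2], and exponential substitutions for absorbing gradient terms [10].

## 2 Preliminary Results

**Lemma 7.** *Let $r\ge0$ and $h\le h_0(a_0,K)$. Every $[f]_\Delta\in\mathscr F_\Delta^R$ has a unique discrete state. It is nondecreasing in $[f]_\Delta$ and satisfies*
$$|v_\gamma(k)|\le N:=C_0(\|\Phi\|_{L_\infty(\Omega)}+R),\tag{2.1}$$
*where $C_0\ge1$ depends only on $a_0,K$ and $\operatorname{diam}\Omega$.*

*Proof.* Let $\mu>0$ solve $a_0\mu^2-4K\mu=1$, and put $h_0=1/\mu$. Then $hK\le a_0$, so $\Lambda^k$ has positive diagonal and nonpositive off-diagonal entries. Set
$$\phi(x)=e^{\mu(x_1-\inf_\Omega x_1)},\qquad W=\|\Phi\|_{L_\infty(\Omega)}+R\big(2e^{\mu\operatorname{diam}\Omega}-\phi\big).$$
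Thus $W>0$ on $\overline\Omega$. At the nodes, $\phi_{\gamma x_1\bar x_1}\ge\mu^2\phi_\gamma$ and $0<\phi_{\gamma x_1}\le2\mu\phi_\gamma$. Hence
$$(\Lambda^kW)_\gamma\ge R\Big[(a_1)_{\alpha-e_1}\phi_{\gamma x_1\bar x_1}+\big((a_1)_{\alpha\bar x_1}-(c_1)_\alpha\big)\phi_{\gamma x_1}\Big]\ge R,\qquad\gamma\in\mathcal N.$$
The inequality $\Lambda^kW\ge R$ persists when $W$ is replaced by zero off $\mathcal N$.

Suppose that $b_n(y)+\tau\Lambda^ky\le b_n(y')+\tau\Lambda^ky'$ on $\mathcal N$. If $(y-y')/W$ had a positive maximum $m$ at $\gamma$, then $(\Lambda^k(y-y'))_\gamma\ge mR>0$ and $b_n(y_\gamma)\ge b_n(y'_\gamma)$, a contradiction. Hence $y\le y'$. Uniqueness and monotonicity follow by induction on $k$.

For existence, assume $|v(k-1)|\le W$. Given $|y|\le W$, solve the $\gamma$-th equation in (1.4) for its $\gamma$-th unknown, taking the neighboring values from $y$. Since $\Lambda^kW\ge R$, this defines a continuous map of the box $\{|y|\le W\}$ into itself. Brouwer's theorem gives a solution with $|v(k)|\le W$. $\square$

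**Proposition 8.** *If $\beta$ is a Stefan graph, or if (1.6) holds, there is at most one weak solution.*

*Proof.* This is the classical argument in the dual norm [4]; see also [1, Proposition 8]. Let $(U,V)$ be the difference of two solutions.

Under (1.6), the function $Y=\langle U,(-\mathcal L)^{-1}U\rangle$ satisfies $Y(0)=0$ and $Y'=-2\int_\Omega UV\le0$. Thus $U=0$, so $\mathcal LV=0$ and $V=0$.

For a Stefan graph, let $\psi(t)\in\mathring W_2^1(\Omega)$ solve $-\sum(a_i\psi_{x_i})_{x_i}=U(t)$. By (1.5), $Y=\int_\Omega U\psi$ is absolutely continuous. Also $Y\ge a_0\|\nabla\psi\|_{L_2}^2$ and
$$Y'\le-2\int_\Omega UV+2\int_\Omega V\Big(\sum_i(c_i\psi)_{x_i}-r\psi\Big)+C\max_i\|\partial_ta_i(t)\|_{L_\infty}Y.$$
The second term is at most $C\|V\|_{L_2}Y^{1/2}$, and $UV\ge\bar bV^2$. Young's and Gronwall's inequalities give $U=0$, and hence $V=0$. $\square$

**Lemma 9.**

*(i) Every grid function satisfies $\|\tilde y\|_{L_2}\le C\|y\|$, with $C$ depending only on $\operatorname{diam}\Omega$. If $\|y\|$ stays bounded along a sequence $h\to0$, then along a subsequence $\tilde y\to Y$ strongly and $\tilde y^i\rightharpoonup Y_{x_i}$ weakly in $L_2(\Omega)$, where $Y\in\mathring W_2^1(\Omega)$.*

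*(ii) As $h\to0$, $\tilde v(0)\to\Phi$ boundedly and a.e., and $\tilde v^i(0)\to\Phi_{x_i}$ in $L_2(\Omega)$.*

*Proof.* Part (i) consists of the discrete Friedrichs and Rellich theorems [9, Ch. VI].

For (ii), extend $\Phi$ by zero to a function in $W_2^1(\mathbb R^d)$. The first claim is Lebesgue's differentiation theorem. If the means $\Phi_\gamma$ are kept for all $\gamma\in\mathbb Z^d$, their differences are the means of difference quotients of $\Phi$, and so converge to $\Phi_{x_i}$ in $L_2$. Discarding the values with $\gamma\notin\mathcal N$ causes a squared error of at most
$$Ch^{-2}\int_{\{\operatorname{dist}(x,\partial\Omega)\le2\sqrt d\,h\}}\Phi^2\,dx.$$
This tends to zero, since $\Phi/\operatorname{dist}(\cdot,\partial\Omega)\in L_2(\Omega)$ by Hardy's inequality. $\square$

## 3 Discrete Energy Estimates

Besides (2.1), we use only one consequence of the scheme. Since $b_n$ is nondecreasing,
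$$\big(v_\gamma(k)-v_\gamma(k-1)\big)\big(f_\alpha-(\Lambda^kv(k))_\gamma\big)\ge0.\tag{3.1}$$
Neither $\beta$ nor $\tau$ appears in this inequality.

Let $A$ be a symmetric positive definite matrix on $\mathbb R^{\mathcal N}$ with nonpositive off-diagonal entries and nonnegative row sums. Each $A^k$ is such a matrix, and so is $\Lambda^k$ under (1.6). Put
$$E(y,z)=h^d\sum_{\gamma\in\mathcal N}(Ay)_\gamma z_\gamma,\qquad w=A^{-1}\mathbf 1 .$$
For $S\subset\mathcal N$, possibly empty, define $H_Sy$ by
$$H_Sy=y\ \text{ on }S,\qquad AH_Sy=0\ \text{ on }\mathcal N\setminus S.$$
Then $H_S$ is an $E$-orthogonal projection, and $H_Sy$ has the least energy among grid functions equal to $y$ on $S$. Define the symmetric form
$$E_S(y,z)=E(H_Sy,H_Sz)=h^d\sum_{\gamma\in S}(AH_Sy)_\gamma z_\gamma .$$

**Lemma 10.**

*(i) The matrix $H_S$ has nonnegative entries and row sums at most $1$, and $H_Sw\le w$.*

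*(ii) If $\gamma\notin S$ and $S'=S\cup\{\gamma\}$, there is $m>0$ such that, for all $p,q$,*
$$h^{-d}\big(E_{S'}(p,q)-E_S(p,q)\big)=m\,(p-H_Sp)_\gamma(q-H_Sq)_\gamma=\frac1m(AH_{S'}p)_\gamma(AH_{S'}q)_\gamma.\tag{3.2}$$

*Proof.* Suppose that $z\ge0$ on $S$ and $Az\ge0$ off $S$. With $z^-=\max(-z,0)$ we have $0\le E(z,z^-)\le-E(z^-,z^-)$, so $z\ge0$. Applying this to $H_Sy$ with $y\ge0$, to $\mathbf 1-H_S\mathbf 1$, and to $w-H_Sw$ proves (i).

For (ii), let $\chi=H_{S'}\mathbf 1_{\{\gamma\}}$ and $m=(A\chi)_\gamma=h^{-d}E(\chi,\chi)>0$. Then
$$H_{S'}p=H_Sp+(p-H_Sp)_\gamma\,\chi .$$
Since $\chi$ vanishes on $S$, it is $E$-orthogonal to the range of $H_S$. This gives the first equality. Applying $A$ at $\gamma$ gives $(AH_{S'}p)_\gamma=m(p-H_Sp)_\gamma$, and hence the second. $\square$

**Theorem 11.** (Maximum Principle for the Energy) *Let $P$ be convex and $Q$ concave, both strictly increasing on $\mathbb R$, with $P(0)=Q(0)=0$. Let them act on grid functions componentwise. For $R_+,R_-\ge0$ define*
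$$M(y)=\max_{S\subset\mathcal N}E_S\big(P(y)-R_+w,\;Q(y)+R_-w\big).$$
*Suppose that the grid functions $y,z$ satisfy, for every $\gamma\in\mathcal N$,*
$$z_\gamma>y_\gamma\ \Rightarrow\ (AP(z))_\gamma\le R_+,\qquad z_\gamma<y_\gamma\ \Rightarrow\ (AQ(z))_\gamma\ge-R_-.\tag{3.3}$$
*Then $M(z)\le M(y)$.*

*Proof.* Put $p=P(z)-R_+w$ and $q=Q(z)+R_-w$. Among the sets attaining $M(z)$, choose $S$ with the fewest elements.

*Step 1: nodes outside $S$.* We claim that
$$p\le H_Sp,\qquad q\ge H_Sq.\tag{3.4}$$
Equality holds on $S$. For $\gamma\notin S$, maximality and (3.2) give
$$(p-H_Sp)_\gamma(q-H_Sq)_\gamma\le0.\tag{3.5}$$
By Lemma 10(i), Jensen's inequality and $P(0)=Q(0)=0$,
$$P(H_Sz)\le H_SP(z),\qquad Q(H_Sz)\ge H_SQ(z).$$

Suppose that $p>H_Sp$ at $\gamma$. Since $w\ge H_Sw$, at this node $P(z)>H_SP(z)\ge P(H_Sz)$, and so $z>H_Sz$. Then $Q(z)>Q(H_Sz)\ge H_SQ(z)$, and so $q>H_Sq$. This contradicts (3.5).

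In the same way, $q<H_Sq$ at $\gamma$ implies $z<H_Sz$ and then $p<H_Sp$ there, again contradicting (3.5). This proves (3.4).

*Step 2: nodes in $S$.* The differences $p-H_Sp$ and $q-H_Sq$ vanish on $S$, and the off-diagonal entries of $A$ are nonpositive. Therefore (3.4) gives
$$AH_Sp\le Ap=AP(z)-R_+,\qquad AH_Sq\ge Aq=AQ(z)+R_-\qquad\text{on }S.$$
Removing a node from $S$ strictly decreases $E_S(p,q)$. By (3.2), the numbers $(AH_Sp)_\gamma$ and $(AH_Sq)_\gamma$ are therefore nonzero and of the same sign for each $\gamma\in S$. By (3.3), both are negative if $z_\gamma>y_\gamma$, and both are positive if $z_\gamma<y_\gamma$.

The vectors $p'=P(y)-P(z)$ and $q'=Q(y)-Q(z)$ have the sign of $y-z$ at each node. Hence $E_S(p,q')\ge0$ and $E_S(q,p')\ge0$, so
$$M(y)\ge E_S(p+p',q+q')\ge M(z)+E_S(p',q').$$
The last term is nonnegative if $P=Q$, or if $y$ and $z$ differ at only one node. The theorem is proved in these two cases.

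*Step 3: reduction to one node.* Put $z^*=\max(y,z)$. Where $z>y$ we have $AP(z^*)\le AP(z)\le R_+$. In the nonempty compact set
$$\{\xi:\ y\le\xi\le z^*,\ M(\xi)\le M(y)\}$$
choose $\xi$ with the largest sum of components.

Suppose that $\xi\ne z^*$. Then $\sigma=P(z^*)-P(\xi)\ge0$ is nonzero. Since $E(\sigma,\sigma)>0$, there is a node $\gamma$ with $\sigma_\gamma>0$ and $(A\sigma)_\gamma>0$. At this node $z>y$, and so $(AP(\xi))_\gamma<R_+$. A small increase of $\xi_\gamma$ is then a one-node change satisfying (3.3), and does not increase $M$. This contradicts the choice of $\xi$. Hence $M(z^*)\le M(y)$.

Now choose $\xi$ with the smallest sum in $\{z\le\xi\le z^*,\ M(\xi)\le M(y)\}$. If $\xi\ne z$, the same argument with $\sigma=Q(\xi)-Q(z)$ gives a node where $\xi>z$ and $AQ(\xi)>AQ(z)$. At this node $z<y$, so $AQ(\xi)>-R_-$ there. A small decrease of that component gives a contradiction. Thus $M(z)\le M(y)$. $\square$

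**Corollary 12.** *Assume (1.6) and $h\le h_0$, and take $A=\Lambda^k$, which is independent of $k$. For $[f]_\Delta\in\mathscr F^R_\Delta$, all $k$ and all $S\subset\mathcal N$,*
$$E_S(v(k),v(k))\le E(v(0),v(0))+R^2E_S(w,w).\tag{3.6}$$
*If all $f_\alpha\ge0$ and $\Phi\ge0$, then*
$$E(v(k),v(k))\le E(v(0),v(0))+R\int_\Omega\tilde v(k)\,dx.\tag{3.7}$$

*Proof.* Take $P=Q=\mathrm{id}$ and $R_\pm=R$. By (3.1), the pair $y=v(k-1)$, $z=v(k)$ satisfies (3.3). Hence
$$M(v(k))=\max_S\big\{E_S(v(k),v(k))-R^2E_S(w,w)\big\}$$
is nonincreasing in $k$. Since $M(v(0))\le E(v(0),v(0))$, we obtain (3.6).

For (3.7), take $R_+=R$ and $R_-=0$. If $y\ge0$, then $E_S(w,y)=E(w,H_Sy)=h^d\sum_\gamma(H_Sy)_\gamma\ge0$. So again $M(v(0))\le E(v(0),v(0))$. Now choose $S=\mathcal N$ in the definition of $M(v(k))$. $\square$

**Theorem 13.** (Discrete Energy Estimate for General Operators) *Let $r\ge0$, $h\le h_0$ and $[f]_\Delta\in\mathscr F_\Delta^R$. With $N$ as in (2.1),*
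$$\max_k\|v(k)\|^2\le Ce^{C\kappa}\big(\|v(0)\|^2+N^2\big),\tag{3.8}$$
*where $C$ depends only on $d,a_0,K$ and $\operatorname{diam}\Omega$.*

*Proof.* Put $y(k)=v(k)/N$, so that $|y(k)|\le1$. Take $P(s)=e^s-1$ and $Q(s)=-P(-s)$. Since $e^s-1\ge s+s^2/4$ for $|s|\le2$, every grid function with $|y|\le1$ satisfies
$$(A^kP(y))_\gamma\le e^{y_\gamma}\Big((A^ky)_\gamma-\frac{a_0}4\sum_iy_{\gamma x_i}^2\Big).$$
If $y_\gamma(k)>y_\gamma(k-1)$, then (3.1) gives $(A^ky(k))_\gamma\le1+K+K\sum_i|y_{\gamma x_i}(k)|$. Therefore
$$(A^kP(y(k)))_\gamma\le\rho:=e\,(1+K+dK^2/a_0).$$
The same argument for $-y$ gives $(A^kQ(y(k)))_\gamma\ge-\rho$ if $y_\gamma(k)<y_\gamma(k-1)$.

Let $E^k,H_S^k,w^k,M^k$ be the objects associated with $A=A^k$ and $R_\pm=\rho$. Theorem 11 yields
$$M^k(y(k))\le M^k(y(k-1)).\tag{3.9}$$

We next compare $M^k$ with the energy. Lemma 9(i) gives $\|w^k\|\le C$. For $|y|\le1$ we have $\|P(y)\|,\|Q(y)\|\le e\|y\|$. Also
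$$(P(s)-P(s'))(Q(s)-Q(s'))=2\cosh(s-s')-2\ge(s-s')^2,$$
so $E^k(P(y),Q(y))\ge a_0\|y\|^2$. Use $S=\mathcal N$ for a lower bound and the Cauchy–Schwarz inequality for an upper bound. For a suitable constant $C_1$ this gives
$$\frac{a_0}2(1+\|y\|^2)\le M^k(y)+C_1\le C(1+\|y\|^2).\tag{3.10}$$

It remains to compare consecutive time levels. Let $\delta_k=\max_{i,\gamma}|(a_i)_{(\gamma,k+1)}-(a_i)_{(\gamma,k)}|$. Fubini's theorem gives $\sum_{k=1}^{n-1}\delta_k\le\kappa$. From the identity
$$E^{k+1}(w^{k+1}-w^k,\cdot)=(E^k-E^{k+1})(w^k,\cdot)$$
we obtain $\|w^{k+1}-w^k\|\le C\delta_k$. By the definition of the projections,
$$E_S^{k+1}(p,q)-E_S^k(p,q)=(E^{k+1}-E^k)(H_S^{k+1}p,H_S^kq).$$
The right side is at most $C\delta_k\|p\|\|q\|$ in absolute value, uniformly in $S$. Hence, for $|y|\le1$,
$$M^{k+1}(y)\le M^k(y)+C\delta_k(1+\|y\|^2).\tag{3.11}$$

Put $m_k=M^k(y(k))+C_1$. By (3.9)–(3.11),
$$m_1\le C(1+\|y(0)\|^2),\qquad m_{k+1}\le(1+C\delta_k)m_k .$$
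Thus $m_k\le e^{C\kappa}m_1$, and (3.10) gives (3.8). $\square$

## 4 Proofs of the Main Results

We first pass to the limit in the scheme.

**Theorem 14.** *Let $r\ge0$, let $\Delta\to0$ along a sequence, and let $[f]_\Delta\in\mathscr F_\Delta^R$ satisfy $f^\Delta\rightharpoonup f$ in $L_2(D)$. There are a subsequence and a weak solution $(u,v)$ such that $V_\Delta\rightharpoonup v$ and $V^i_\Delta\rightharpoonup v_{x_i}$ in $L_2(D)$, and $U_\Delta(t)\rightharpoonup u(t)$ in $L_2(\Omega)$ for every $t\in(0,T]$. If $\beta$ is strictly increasing, then also $V_\Delta(t)\to v(t)$ and $V_\Delta^i(t)\rightharpoonup v_{x_i}(t)$ in $L_2(\Omega)$ for every $t\in(0,T]$.*

*Proof.* By (2.1), (3.8) and Lemma 9(ii), $U_\Delta$ and $V_\Delta$ are uniformly bounded, and so are the norms $\|V_\Delta^i(t)\|_{L_2}$. Pass to a subsequence along which $U_\Delta\rightharpoonup u$ and $V_\Delta\rightharpoonup v$ in $L_2(D)$. The functions $V^i_\Delta$ are the difference quotients of $V_\Delta$ extended by zero. Hence $V_\Delta^i\rightharpoonup v_{x_i}$ and $v\in L_\infty(0,T;\mathring W_2^1(\Omega))$.

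Let $\eta\in C_c^\infty(\Omega)$, and identify it with its restriction to the grid. For small $h$ and $t\in(t_{k-1},t_k]$, summation by parts in (1.4) gives
$$\int_\Omega\big(U_\Delta(t)-b_n(\tilde v(0))\big)\tilde\eta=\int_0^{t_k}\!\!\int_\Omega\Big[\Big(f^\Delta-\sum_ic_iV_\Delta^i-rV_\Delta\Big)\tilde\eta-\sum_ia_iV_\Delta^i\tilde\eta^i\Big].$$
Since $\beta$ is continuous at $\Phi(x)$ for a.e. $x$, we have $b_n(\tilde v(0))\to\beta(\Phi)$ boundedly and a.e. Thus $U_\Delta(t)$ converges weakly for every $t$. The limits form a weakly continuous representative of $u$, and (1.3) holds.

We identify $u$ by Minty's monotonicity argument. Let $0\le\chi\in L_\infty(D)$. For each $t$ the sequence $V_\Delta(t)$ is precompact in $L_2(\Omega)$ by Lemma 9(i). Therefore $\int_\Omega\chi\,(U_\Delta-u)V_\Delta\,dx\to0$ for a.e. $t$, and dominated convergence gives
$$\int_D\chi\,U_\Delta V_\Delta\to\int_D\chi\,uv.$$
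If $\xi\in\beta(y)$, then $(b_n(s)-\xi)(s-y)\ge-|b_n(s)-\xi|/n$ for all $s$. Put $s=V_\Delta$, multiply by $\chi$, integrate and pass to the limit. This gives $(u-\xi)(v-y)\ge0$ a.e. Letting $(y,\xi)$ run through a countable dense subset of the graph, we conclude from maximality that $u\in\beta(v)$ a.e.

At a fixed $t$, the same argument shows that every $L_2$ limit point $V$ of $V_\Delta(t)$ satisfies $u(t)\in\beta(V)$. If $\beta$ is strictly increasing, this forces $V=v(t)$. Lemma 9(i) then gives the last assertion. $\square$

For $f\in\mathscr F^R$, the cell means define $[f]_\Delta\in\mathscr F_\Delta^R$ with $f^\Delta\to f$ in $L_2(D)$. We use these discrete controls in the next two proofs.

*Proof of Theorem 3.* Existence and uniqueness follow from Theorem 14 and Proposition 8. In the notation of Corollary 12,
$$E(y,y)=\int_\Omega\Big(\sum_ia_i(\tilde y^i)^2+r\tilde y^2\Big)dx .$$
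Lemma 9(ii) gives $E(v(0),v(0))\to\mathcal E(\Phi)$. Since $E(w,w)=\int_\Omega\tilde w$, the norms $\|w\|$ are bounded. By Lemma 9(i), lower semicontinuity and (1.7),
$$\limsup E(w,w)=\limsup\Big(2\int_\Omega\tilde w-E(w,w)\Big)\le\mathcal T(\Omega).$$

Fix $\eta\in C_c^\infty(G)$ and let $S=\{\gamma\in\mathcal N:\eta(h\gamma)=0\}$. The minimizing property of $H_S$ gives
$$E_S(w,w)\le E(w-\eta,w-\eta)=E(w,w)-2\int_\Omega\tilde\eta+E(\eta,\eta).$$
For small $h$, the grid functions $H_Sv(k)$ and $v(k)$ agree at all vertices of the cubes meeting $\Omega\setminus G$. So (3.6) implies, uniformly in $t$,
$$\int_{\Omega\setminus G}\Big(\sum_ia_i(V_\Delta^i(t))^2+rV_\Delta(t)^2\Big)dx\le\mathcal E(\Phi)+R^2\Big(\mathcal T(\Omega)-2\int_G\eta+\mathcal E(\eta)\Big)+o(1).$$
Integrate over an arbitrary time interval, use weak lower semicontinuity, and optimize in $\eta$. This proves (1.9) for a.e. $t$. For strictly increasing $\beta$, Theorem 14 allows passage to the limit at each $t$. The choice $G=\emptyset$ gives (1.8), and (1.10) follows from (3.7) in the same way.

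Finally let $\Phi=0$ and $f\equiv R$. By uniqueness, the solutions for different $T$ are restrictions of a single solution. By (2.1), $v$ and $u$ are bounded on $\Omega\times(0,\infty)$. The average $\bar v_T=T^{-1}\int_0^Tv\,dt$ satisfies
$$-\mathcal L\bar v_T=R-\frac{u(T)-u(0)}T,$$
so $\bar v_T\to Rw_\Omega$ in $\mathring W_2^1(\Omega)$ as $T\to\infty$. By convexity, $\operatorname{ess\,sup}_{t>0}\mathcal E(v(t))\ge\lim\mathcal E(\bar v_T)=R^2\mathcal T(\Omega)$. $\square$

*Proof of Theorem 4.* For $r\ge0$, take the solution from Theorem 14 and pass to the limit in (2.1) and (3.8), using Lemma 9(ii).

Now let $\beta$ be a Stefan graph, and write $r=r^+-r^-$. Uniqueness is Proposition 8. A weak solution also solves the problem with coefficient $r^+$ and source $f+r^-v$, which is bounded by $R+K\|v\|_{L_\infty(D)}$. That problem has only one solution, so the first part applies to $v$. It remains to note that $\|\Phi\|_{L_\infty(\Omega)}\le\|v\|_{L_\infty(D)}$, by the weak continuity of $u$. $\square$

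*Proof of Theorem 5.* Rescaling time multiplies $\beta$ by a positive constant, so we may choose the final time freely. Every open $G\subset\Omega$ is an increasing union of smooth open sets compactly contained in it, and their torsion functions converge to $w_G$ in $W_2^1$. We may therefore assume that $G$ is nonempty and smooth, with $\overline G\subset\Omega$.

The function $w_\Omega$ is smooth and positive in $\Omega$, and tends to zero at $\partial\Omega$. Choose a smooth concave $\psi:[0,\infty)\to[0,1]$ that vanishes at $0$, is linear near $0$, and equals $1$ on $[\min_{\overline G}w_\Omega,\infty)$. Put
$$\zeta=\psi(w_\Omega),\qquad g=-\mathcal L\zeta=\psi'(w_\Omega)-\psi''(w_\Omega)|\nabla w_\Omega|^2.$$
Then $g$ is bounded and nonnegative. On $G$ we have $\zeta=1$ and $g=0$.

For $j\in\mathbb N$ take $\lambda=1$, $\theta=1/j$, $\nu=j^2$, $T_1=1+\nu/R$ and $T_2=T_1+j$. Define
$$f=\theta(\zeta+tg)\quad(0<t\le1),\qquad f=\theta g+R\mathbf 1_G\quad(1<t\le T_2).$$
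For large $j$ we have $0\le f\le R$. Up to time $T_1$ the solution is explicit:
$$u=v=t\theta\zeta\quad(t\le1),\qquad v=\theta\zeta,\quad u=\theta\zeta+R(t-1)\mathbf 1_G\quad(1\le t\le T_1).$$
Thus at time $T_1$ exactly the set $G$ has melted.

If the source were $\theta g$ after $T_1$, the state would remain constant. By Lemma 7, Theorem 14 and uniqueness, the solution is nondecreasing in the source. Hence
$$u(t)\ge u(T_1)=\theta\zeta+\nu\mathbf 1_G,\qquad v(t)\ge0\qquad(t\ge T_1).$$
In $G\times(T_1,T_2)$ it follows that $u=v+\nu$ and $v_t=\mathcal Lv+R$. Let $\mathcal L_G$ be the Dirichlet Laplacian of $G$, and put $V_j=v(T_2)\in\mathscr R$. The maximum principle for the heat equation gives
$$V_j\ge R\big(w_G-e^{j\mathcal L_G}w_G\big)\quad\text{in }G.\tag{4.1}$$

By (1.8), $\|\nabla v(t)\|_{L_2}$ is bounded independently of $j$ and $t$. Use (1.3) between $T_1$ and $T_2$ with $\eta=(V_j-\theta)^+$. The difference $u(T_2)-u(T_1)$ is nonnegative, and is at least $\nu$ on $\{V_j>\theta\}\setminus G$. Therefore
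$$j^2\int_{\Omega\setminus G}(V_j-\theta)^+dx\le Cj.\tag{4.2}$$

Along a subsequence, $V_j\to V$ weakly in $\mathring W_2^1(\Omega)$ and strongly in $L_2(\Omega)$. By (4.2) and $V_j\ge0$, $V$ vanishes outside $G$, so $V\in\mathring W_2^1(G)$. By (4.1), $V\ge Rw_G$. By (1.10),
$$\mathcal E(V)\le\limsup\mathcal E(V_j)\le R\int_\Omega V.$$
Consequently
$$\mathcal E(V-Rw_G)=\mathcal E(V)-2R\int_\Omega V+R^2\int_\Omega w_G\le R\int_\Omega(Rw_G-V)\le0.$$
Thus $V=Rw_G$. Since $R\int_\Omega V=\mathcal E(V)$, the convergence is strong in $W_2^1(\Omega)$.

Now let $d\ge2$, and suppose that $\mathscr R$ is bounded in $W_p^1(\Omega)$ for some $p>2$, which we may take finite. Then the family of all $w_G$ is bounded there too. Let $Z$ be an affine subspace of codimension two meeting $\Omega$, and put $G_\varepsilon=\{x\in\Omega:\operatorname{dist}(x,Z)>\varepsilon\}$.

Since $Z$ has zero $W_2^1$-capacity, $w_{G_\varepsilon}\to w_\Omega$ in $W_2^1(\Omega)$, and hence weakly in $W_p^1(\Omega)$. For $p>2$, the local trace on $Z$ is a bounded linear operator on $W_p^1$. Each $w_{G_\varepsilon}$ has zero trace, so $w_\Omega=0$ on $Z\cap\Omega$. This contradicts $w_\Omega>0$. $\square$

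*Proof of Theorem 6.* By Theorem 14 at $t=T$, Proposition 8, and the $L_2$ convergence of the cell means of $\Gamma$,
$$\Delta\to0,\quad[f]_\Delta\in\mathscr F^R_\Delta,\quad f^\Delta\rightharpoonup f\qquad\Longrightarrow\qquad\mathscr I_\Delta([f]_\Delta)\to\mathscr J(f).\tag{4.3}$$
Applying this to the cell means of an arbitrary $f\in\mathscr F^R$ gives $\limsup\mathscr I_{\Delta*}\le\mathscr J_*$.

Let $\mathscr I_\Delta([f]_\Delta)-\mathscr I_{\Delta*}\to0$. Every subsequence has a further subsequence along which $f^\Delta\rightharpoonup f_*\in\mathscr F^R$. Along it,
$$\mathscr J_*\le\mathscr J(f_*)=\lim\mathscr I_{\Delta*}\le\mathscr J_*.$$
Hence every weak limit point $f_*$ is optimal, and $\mathscr I_{\Delta*}\to\mathscr J_*$.

It remains to show that $\mathscr J$ is weakly sequentially continuous on $\mathscr F^R$, since this gives $\mathscr J(f^\Delta)\to\mathscr J_*$. Let $f_j\rightharpoonup f$ in $\mathscr F^R$. By (4.3), we can choose $\Delta_j\to0$ so that the cell means of $f_j$ satisfy
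$$\|f_j^{\Delta_j}-f_j\|_{L_2(D)}+\big|\mathscr I_{\Delta_j}([f_j]_{\Delta_j})-\mathscr J(f_j)\big|<\frac1j .$$
Then $f_j^{\Delta_j}\rightharpoonup f$, and (4.3) gives $\mathscr J(f_j)\to\mathscr J(f)$. $\square$

## References

[1] U. G. Abdulla, E. Cosgrove, Optimal control of singular parabolic PDEs modeling multiphase Stefan-type free boundary problems, arXiv:2006.07426 (2020).

[2] U. G. Abdulla, B. Poggi, Optimal Stefan problem, *Calc. Var. Partial Differential Equations* 59 (2020), Art. 61.

[3] H. W. Alt, S. Luckhaus, Quasilinear elliptic-parabolic differential equations, *Math. Z.* 183 (1983), 311–341.

[4] H. Brezis, Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations, in *Contributions to Nonlinear Functional Analysis*, Academic Press, 1971, 101–156.

[5] J. Droniou, R. Eymard, Uniform-in-time convergence of numerical methods for non-linear degenerate parabolic equations, *Numer. Math.* 132 (2016), 721–766.

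[6] J. Droniou, R. Eymard, K. S. Talbot, Convergence in $C([0,T];L^2(\Omega))$ of weak solutions to perturbed doubly degenerate parabolic equations, *J. Differential Equations* 260 (2016), 7821–7860.

[7] B. Gustafsson, J. Mossino, Isoperimetric inequalities for the Stefan problem, *SIAM J. Math. Anal.* 20 (1989), 1095–1108.

[8] J. Kigami, *Analysis on Fractals*, Cambridge University Press, 2001.

[9] O. A. Ladyzhenskaya, *The Boundary Value Problems of Mathematical Physics*, Springer, 1985.

[10] O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society, 1968.

[11] F. Paiano, B. Velichkov, Energy dissipation and free boundary stability of the Stefan problem, arXiv:2610.06267 (2026).
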